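# One Step, One Recursion: A Short Convergence Proof for Hessian-Informed Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

HiSo (Li et al., 2026) is a preconditioned zeroth-order (ZO) method for federated learning. Its main theorem bounds the average squared gradient norm in terms of a whitened Hessian trace. We give a short, self-contained proof from one descent computation and one scalar recursion. The printed theorem turns out to be false in general when there are several local steps, so we prove it in corrected form. We obtain the printed constants for one local step, and for any number of local steps after two changes to the learning-rate condition. Outside that range our bound still holds, with an explicit larger drift coefficient. One-dimensional examples show that both changes are needed. We also make the finite-difference error explicit.

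## 1 Introduction

In ZO federated learning, clients that share random search directions only need to exchange scalars. DeComFL (Li et al., 2025) uses this to make communication independent of the model dimension. HiSo (Li et al., 2026), called *the source* below, draws the directions from $\mathcal N(0,H_r^{-1})$ for a learned matrix $H_r$. Its Theorem 1 shows how this choice controls the variance of the method, and its convergence rates all follow from that theorem.

The proof in the source has five lemmas and a reformulation through mixing matrices. It computes the descent separately for local steps and for communication steps. It then unrolls the consensus error into a double sum, which is bounded in terms of itself. The finite-difference error is carried along in $O(\cdot)$ notation. This suggests the following question.

> *Q: How little is needed to prove the HiSo bound, and for which learning rates is it true?*

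Our contributions are as follows.

- **A short proof (Appendix B).** One estimate, on the spread of the clients' gradients around $\nabla F$ at their average, controls both the sampling noise and the client drift. One descent computation covers every step. The consensus error, measured in root mean square, obeys a scalar linear recursion.
- **A bound under a single learning-rate condition (Theorem 1).** We keep only one of the source's three conditions and need no upper bound on $H_r$. The source's inequality, with its constants, follows in Corollary 1.
- **Counterexamples to the printed statement (Proposition 1).** The printed drift term has an unjustified factor $1/\tau$, and the printed learning rate has $\sqrt L$ where $L$ is needed. These are errors in the statement and not only in its proof. They do not affect the rates for a large number of rounds.

## 2 Related Work

**Analyses of Local SGD.** The tools we use are standard. Following a virtual average of the clients is the approach of Stich (2019). Running unsampled clients virtually appears in Li et al. (2020) and in the source. Wang et al. (2026) also spell out that the sampled set may be revealed last. The closest first-order argument is that of Yu et al. (2019), for nonconvex losses with full participation. We borrow its polarization step, and our estimate (9) is a variant of its Lemma 2. Stepwise drift bounds appear in Karimireddy et al. (2020), Woodworth et al. (2020) and Ying et al. (2025). Ours is the classical stability argument for Euler's method, applied to a root mean square. These papers do not treat preconditioned Gaussian directions.

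**Zeroth-Order Methods & Lower Bounds.** The finite-difference estimate follows Nesterov & Spokoiny (2017), and a remainder of order $\mu^2$ already appears for DeComFL. Measuring the variance by a whitened trace, through the Gaussian fourth moment, is the source's idea. We know of no other proof of its theorem. It is known that client drift does not average out over clients (Karimireddy et al., 2020; Woodworth et al., 2020), and that local SGD can fail for learning rates above order $1/(L\tau)$ (Qin et al., 2022). Our counterexamples exhibit these two phenomena under the source's hypotheses.

## 3 The HiSo Recursion

The objective is $F=\frac1M\sum_{i=1}^M f_i$ on $\mathbb R^d$, where $f_i=\mathbb E f_i(\cdot\,;\xi)$ and $F^\star=\inf F>-\infty$. In round $r$, the server draws a uniform set $C_r$ of $m$ distinct clients. The clients share directions $z_{r,k}=H_r^{-1/2}u_{r,k}$ with $u_{r,k}\sim\mathcal N(0,I_d)$. Starting from $x^{(i)}_{r,0}=x_r$, they compute, for $k=0,\dots,\tau-1$,

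$$
x^{(i)}_{r,k+1}=x^{(i)}_{r,k}-\eta\,\frac{f_i(x^{(i)}_{r,k}+\mu z_{r,k};\xi^{(i)}_{r,k})-f_i(x^{(i)}_{r,k};\xi^{(i)}_{r,k})}{\mu}\,z_{r,k},
\qquad x_{r+1}=\frac1m\sum_{i\in C_r}x^{(i)}_{r,\tau}. \tag{1}
$$

All the $u_{r,k}$, $\xi^{(i)}_{r,k}$ and $C_r$ are independent. The symmetric matrix $H_r$ may be any function of the earlier rounds. As in the source, we define the local iterates for all $M$ clients and put $\bar x_{r,k}=\frac1M\sum_i x^{(i)}_{r,k}$.

## 4 Performance Analysis

### 4.1 Assumptions and Curvature Quantities

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz. Each $\nabla f_i(\cdot\,;\xi)$ is $L_s$-Lipschitz for some finite $L_s$.

**Assumption 2 (Noise).** For all $i$ and $x$, $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_s^2$.

**Assumption 3 (Heterogeneity).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla F(x)\|\le\sigma_G$.

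**Assumption 4 (Preconditioner).** For all $r$, $H_r\succeq\beta I$, where $\beta>0$.

These are the hypotheses that the source's proof uses. Its Assumption 1 names only $F$, but its Lemma 3 takes each $f_i$ to be $L$-smooth, and its Taylor expansion is applied to the sample losses. Its Assumption 4 is written for $\|H_r\|$ but is used as $\|H_r^{-1}\|\le1/\beta_\ell$. Our $\beta$ is its $\beta_\ell$. The constant $L_s$ will enter only the remainder.

Write $\|y\|_A^2=y^{\mathsf T}Ay$. As in the source's descent lemma, $\Sigma_{r,k}$ is a matrix determined by the history before step $(r,k)$, with $0\preceq\Sigma_{r,k}\preceq LI$ and

$$
F(\bar x_{r,k}+y)\le F(\bar x_{r,k})+\langle\nabla F(\bar x_{r,k}),y\rangle+\tfrac12\|y\|^2_{\Sigma_{r,k}}\qquad\text{for all }y. \tag{2}
$$

The choice $\Sigma_{r,k}=LI$ is always allowed. With $\Xi_{r,k}=H_r^{-1/2}\Sigma_{r,k}H_r^{-1/2}$, set

$$
\rho_{r,k}=\operatorname{Tr}\Xi_{r,k}+2\|\Xi_{r,k}\|,\qquad \phi_r=\operatorname{Tr}H_r^{-1}+2\|H_r^{-1}\|.
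$$

Let $\bar\rho$ and $\bar\phi$ be the expectations of their averages over the run. Put $\Delta=F(x_0)-F^\star$ and

$$
\sigma^2=\sigma_G^2+\sigma_s^2,\qquad
\varepsilon^2=\frac{\mu^2L_s^2(d+2)^3}{4\beta^2},\qquad
\mathcal G=\frac1{\tau R}\sum_{r=0}^{R-1}\sum_{k=0}^{\tau-1}\mathbb E\|\nabla F(\bar x_{r,k})\|^2_{H_r^{-1}}.
$$

### 4.2 Convergence Results

Theorem 1 of the source asserts that

$$
\eta\le\min\Big(\frac{\beta}{mL},\ \frac1{8\rho_{r,k}},\ \frac{\beta}{4(\tau-1)\sqrt{L(d+2)}}\Big) \tag{3}
$$

implies

$$
\mathcal G\le\frac{4\Delta}{\eta\tau R}+32\,\frac{\eta(\tau-1)^2L\bar\phi}{\beta\tau m}\,\sigma^2+\frac{16\eta\bar\rho}{\beta m}\,\sigma^2+\text{remainder}, \tag{4}
$$

with a remainder written as $O(\eta\mu)$. Our result needs only the middle condition in (3).

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\eta\rho_{r,k}\le1/8$ almost surely for all $r,k$. Define*

$$
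\theta=\frac{\eta Lm\tau}{\beta},\qquad q=\frac{\eta L(\tau-1)\sqrt{d+2}}{\beta},\qquad K=\frac{12}{5}(3+\theta)e^{2q}.
$$

*Then*

$$
\mathcal G\le\frac{4\Delta}{\eta\tau R}+K\,\frac{\eta(\tau-1)^2L}{\beta\tau m}\,\big(\bar\phi\sigma^2+5\varepsilon^2\big)+\frac{12\eta\bar\rho}{\beta m}\,\sigma^2+8\varepsilon^2. \tag{5}
$$

**Corollary 1 (The source's inequality).** *Under Assumptions 1–4, inequality (4) holds with remainder $48\varepsilon^2$ in each of the following cases.*

1. *$\tau=1$ and $\eta\le1/(8\rho_{r,k})$. In particular, (3) suffices when $\tau=1$.*
2. *$\tau>1$ and*
$$
\eta\le\min\Big(\frac{5\beta}{mL\tau},\ \frac1{8\rho_{r,k}},\ \frac{\beta}{4(\tau-1)L\sqrt{d+2}}\Big). \tag{6}
$$
3. *Condition (3) holds with $L^2$ in place of $L$ under the root, and either $\tau\le5$ or $m\le10\sqrt{d+2}$.*

*Without the restriction on $\tau$ or $m$ in case 3, inequality (5) holds with $K\le4(3+\tau)$.*

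For $L\le1$, the printed condition (3) already implies the modified one in case 3. For a model with $10^8$ parameters, case 3 allows $10^5$ sampled clients per round. The remainder is $O(\mu^2)$, and hence $O(\eta\mu)$ whenever $\mu\le\eta$.

**Corollary 2 (Convergence rate).** *Under Assumptions 1–4, suppose $\bar\rho+(\tau-1)L\bar\phi\le B$ for a constant $B$, and take $\eta=\sqrt{m\beta/(B\tau R)}$. For all sufficiently large $R$,*

$$
\mathcal G\le(4\Delta+32\sigma^2)\sqrt{\frac{B}{\beta m\tau R}}+48\varepsilon^2 .
$$

For $\tau=1$ and $\operatorname{Tr}\Xi_{r,k}\le\zeta$, one may take $B=3\zeta$. This gives the source's rate $O(\sqrt{\zeta/mR})$ for small $\mu$.

The next result shows that the differences from the printed statement are forced.

**Proposition 1 (Necessity of the corrections).** *Consider (4) with $32$ replaced by a coefficient $K'$, and with any remainder that vanishes as $\mu\to0$. There is an absolute constant $c>0$ such that the following hold for $d=1$.*

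- *(a) Some instances satisfy Assumptions 1–4 and (3), have $L=1$, $q\le1/4$ and $\theta\to\infty$, and require $K'\ge c\,\theta$.*
- *(b) Some instances satisfy Assumptions 1–4 and (3), have $q\to\infty$ and $\theta=O(q)$, and require $K'\ge e^{q/20}$.*
- *(c) If only $F$ is assumed $L$-smooth, then $K'=32$ fails even under (6).*
- *(d) On a fixed objective satisfying Assumptions 1–4, the remainder must be at least $c\mu^2$ for arbitrarily small $\eta$.*

**Remarks about the printed proof.** Parts (a) and (b) correspond to two slips. First, the source's consensus lemma bounds an average over a round, whereas its descent lemma needs the sum. Combining them correctly gives the coefficient $32\tau$ in (4), which the last sentence of Corollary 1 improves. Second, the proof of its consensus lemma bounds a squared gradient difference using $L$ instead of $L^2$.

# Appendix

## A Conclusion and Limitations

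The HiSo bound follows from one descent inequality and one scalar recursion. It holds with its printed constants under (6), and with the coefficient $K$ throughout the printed range (3).

**Limitations.** We do not prove that (3) implies (4) for every $\tau$, because that implication is false. The constants in $K$ are not optimized. We do not study whether the learned $H_r$ makes $\bar\rho$ or $\bar\phi$ independent of $d$, which the source's dimension-free rates require in addition to its theorem.

## B Main Proof

### B.1 Notations and Main Recursion

Fix a round and drop the index $r$. Let $\mathbb E_k$ condition on the earlier rounds and on the directions and samples of steps $0,\dots,k-1$. It does not condition on $C_r$, on which the local iterates do not depend. Write

$$
g_k^i=\nabla f_i(x_k^{(i)};\xi_k^{(i)}),\qquad a_k=\nabla F(\bar x_k),\qquad v_k=\frac1M\sum_i\|x_k^{(i)}-\bar x_k\|^2 .
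$$

By Taylor's theorem, the local step in (1) is

$$
x^{(i)}_{k+1}=x^{(i)}_k-\eta z_kz_k^{\mathsf T}g^i_k-\eta e^i_k,\qquad
\|e^i_k\|_H\le\frac{\mu L_s}{2}\|z_k\|^2\|z_k\|_H\le\frac{\mu L_s}{2\beta}\|u_k\|^3. \tag{7}
$$

Since $\mathbb E\|u_k\|^6=d(d+2)(d+4)\le(d+2)^3$, every average $e$ of the vectors $e^i_k$ satisfies

$$
\mathbb E_k\|e\|_H^2\le\varepsilon^2. \tag{8}
$$

Gradients grow at most linearly, so all expectations below are finite.

Next, split $g^i_k-a_k$ into $g^i_k-\nabla F(x^{(i)}_k)$ and $\nabla F(x^{(i)}_k)-\nabla F(\bar x_k)$. The first part has mean square at most $\sigma^2$, by Assumptions 2 and 3. The second has norm at most $L\|x_k^{(i)}-\bar x_k\|$. Minkowski's inequality gives the estimate used in both Lemma 2 and Lemma 3:

$$
\boxed{\ \mathbb E_k\frac1M\sum_i\|g^i_k-a_k\|^2\le\big(\sigma+L\sqrt{v_k}\big)^2.\ } \tag{9}
$$

### B.2 Key Lemma

**Lemma 1 (Two moment bounds).**

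*(i) Let $z\sim\mathcal N(0,H^{-1})$, $A\succeq0$ and $Q=H^{-1/2}AH^{-1/2}$. For every fixed $g$,*
$$\mathbb E\|zz^{\mathsf T}g\|_A^2\le(\operatorname{Tr}Q+2\|Q\|)\,\|g\|^2_{H^{-1}}.$$

*(ii) Let $w_1,\dots,w_M$ be independent random vectors, and let $\hat w$ be their average over an independent uniform subset of size $s$. For every fixed $c$,*
$$\mathbb E\|\hat w-\mathbb E\hat w\|^2\le\frac1{sM}\sum_i\mathbb E\|w_i-c\|^2 .$$

**Proof.** (i) With $b=H^{-1/2}g$, the left side is $\mathbb E(u^{\mathsf T}b)^2u^{\mathsf T}Qu$. Rotate so that $b$ lies on the first axis. The expectation is then $\|b\|^2(\operatorname{Tr}Q+2Q_{11})$.

(ii) The right side is smallest at $c=\frac1M\sum_i\mathbb Ew_i=\mathbb E\hat w$, so translate this point to $0$. Expand $\mathbb E\|\hat w\|^2$. The diagonal terms give the right side. The other terms give a nonnegative multiple of $\sum_{i\ne j}\langle\mathbb Ew_i,\mathbb Ew_j\rangle=-\sum_i\|\mathbb Ew_i\|^2\le0$. ∎

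### B.3 Descent Lemma

Put $y_k=\bar x_k$ for $k<\tau$, and $y_\tau=x_{r+1}$. Let $\chi_k$ be $1$ if $k=\tau-1$ and $0$ otherwise.

**Lemma 2.** *If $\eta\rho_k\le1/8$, then*

$$
\mathbb E_kF(y_{k+1})\le F(y_k)-\frac\eta4\|a_k\|^2_{H^{-1}}+\frac{3\eta^2\rho_k\sigma^2}{\beta m}+\Big(\frac{\eta L^2}{\beta}+\frac{3L\chi_k}{2m}\Big)v_k+2\eta\varepsilon^2 .
$$

**Proof.** Let a hat denote the average over $C_r$ if $\chi_k=1$, and over all clients otherwise. Omitting the index $k$, (7) gives

$$
\delta:=y_{k+1}-y_k=(\hat x-\bar x)-\eta zz^{\mathsf T}\hat g-\eta\hat e .
$$

The first term has mean zero and vanishes unless $\chi=1$. The vector $\hat g$ is conditionally independent of $z$. Its mean $h=\frac1M\sum_i\nabla f_i(x^{(i)})$ satisfies $\|h-a\|^2\le L^2v$. Lemma 1(ii) and (9) give

$$
\mathbb E_k\|\hat x-\bar x\|^2\le\frac{\chi v}{m},\qquad
\mathbb E_k\|\hat g\|^2_{H^{-1}}\le\|h\|^2_{H^{-1}}+\frac{2\sigma^2+2L^2v}{\beta m}.
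$$

For the linear term of (2), use

$$
-2\langle a,H^{-1}h\rangle=\|a-h\|^2_{H^{-1}}-\|a\|^2_{H^{-1}}-\|h\|^2_{H^{-1}},\qquad
-\langle a,\hat e\rangle\le\tfrac14\|a\|^2_{H^{-1}}+\|\hat e\|_H^2 .
$$

Together with (8), these give

$$
\mathbb E_k\langle a,\delta\rangle\le-\frac\eta4\|a\|^2_{H^{-1}}-\frac\eta2\|h\|^2_{H^{-1}}+\frac{\eta L^2v}{2\beta}+\eta\varepsilon^2 .
$$

For the quadratic term, bound the square of the three-term sum by three times the sum of squares. Apply $\Sigma\preceq LI$ to the first term, Lemma 1(i) to the second, and $\Sigma\preceq\rho H$ to the third:

$$
\frac12\mathbb E_k\|\delta\|_\Sigma^2\le\frac{3L\chi v}{2m}+\frac{3\eta^2\rho}{2}\Big(\|h\|^2_{H^{-1}}+\frac{2\sigma^2+2L^2v}{\beta m}+\varepsilon^2\Big).
$$

Add the last two displays and use $\eta\rho\le1/8$. The coefficient of $\|h\|^2_{H^{-1}}$ is negative. That of $\eta L^2v/\beta$ is at most $\frac12+\frac38$, and that of $\eta\varepsilon^2$ is at most $1+\frac3{16}$. ∎

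### B.4 Consensus Lemma

**Lemma 3.** *For $0\le k\le\tau-1$, we have $\displaystyle \mathbb E_0v_k\le\frac{k^2\eta^2e^{2q}}{\beta}\big(\sigma\sqrt\phi+\varepsilon\big)^2$.*

**Proof.** Let $D_k=(\mathbb E_0v_k)^{1/2}$, so that $D_0=0$. An average minimizes the mean squared distance, so we may bound $D_{k+1}$ using the center $\bar x_k-\eta z_kz_k^{\mathsf T}a_k$. By (7), client $i$ differs from this center by

$$
(x^{(i)}_k-\bar x_k)-\eta z_kz_k^{\mathsf T}(g^i_k-a_k)-\eta e^i_k .
$$

Apply the triangle inequality in the norm $(\mathbb E_0\frac1M\sum_i\|\cdot\|^2)^{1/2}$. Lemma 1(i) with $A=I$, together with (9) and (8), gives

$$
D_{k+1}\le D_k+\eta\sqrt{\phi/\beta}\,(\sigma+LD_k)+\frac{\eta\varepsilon}{\sqrt\beta}
\le\Big(1+\frac{\eta L\sqrt{d+2}}{\beta}\Big)D_k+\frac{\eta}{\sqrt\beta}\big(\sigma\sqrt\phi+\varepsilon\big),
$$

since $\phi\le(d+2)/\beta$. Thus $D_k$ is at most a sum of $k$ copies of the last term, each multiplied by at most $e^q$. ∎

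### B.5 Proof of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** We have $\sum_{k<\tau}k^2\le\tau(\tau-1)^2/2$ and $(\sigma\sqrt\phi+\varepsilon)^2\le\frac65(\phi\sigma^2+5\varepsilon^2)$. So Lemma 3 gives, in each round,

$$
\sum_{k<\tau}\Big(\frac{\eta L^2}{\beta}+\frac{3L\chi_k}{2m}\Big)\mathbb E_0v_k
\le\frac{L(\tau-1)^2(3+\theta)}{2m}\cdot\frac{6\eta^2e^{2q}}{5\beta}\big(\phi_r\sigma^2+5\varepsilon^2\big).
$$

Take expectations in Lemma 2 and sum over all steps of all rounds. Each round ends at the starting point of the next, so the values of $F$ telescope to at most $\Delta$. Dividing by $\eta\tau R/4$ gives (5). ∎

**Proof of Corollary 1.** In case 1 the drift term is zero. In case 2 we have $\theta\le5$ and $q\le1/4$, so $K\le\frac{96}{5}\sqrt e<32$. The factor multiplying $K$ satisfies $\eta(\tau-1)^2L/(\beta\tau m)\le q\le1/4$, so the terms in $\varepsilon^2$ total at most $48\varepsilon^2$.

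Under the modified condition (3), we have $q\le1/4$ and $\theta\le\tau$, and hence $K\le4(3+\tau)$. For $\tau\ge2$ we also have $\theta\le2qm/\sqrt{d+2}$. Either restriction in case 3 therefore gives $\theta\le5$. ∎

**Proof of Corollary 2.** Since $\rho_{r,k}\le L(d+2)/\beta$, case 1 or case 2 of Corollary 1 applies for large $R$. The two terms of (4) containing $\sigma^2$ total at most $32\eta B\sigma^2/(\beta m)$. Substitute the value of $\eta$. ∎

## C Counterexamples

This appendix proves Proposition 1 and is not used in Appendix B.

All examples have $d=1$, $x_0=0$, $m=M$, deterministic losses, $H_r=1$ and $\Sigma_{r,k}=L$. Hence $\beta=1$, $\bar\phi=3$ and $\bar\rho=3L$. The source includes $H_r\equiv I$ as a special case. Examples (a) and (b) last one round, so they do not depend on how $H_r$ is updated.

As $\mu\to0$, the local iterates converge almost surely to those of

$$
x^{(i)}_{k+1}=x^{(i)}_k-s_kf_i'(x^{(i)}_k),\qquad s_k=\eta u_k^2 .
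$$

By Fatou's lemma, in (a)–(c) it suffices to bound $\mathcal G$ from below for this recursion. "With high probability" means with probability tending to $1$ as $\tau\to\infty$.

**(a)** Let $6\mid\tau$, $M=\tau$, $R=1$ and $\eta=1/(7\tau)$. Give half the clients the loss $x$ and the others the loss $1-x-\cos x$. Then $F=(1-\cos x)/2$, $L=1$, $\Delta=0$ and $\sigma=3/2$. Condition (3) holds, with $q<1/4$ and $\theta=\tau/7$. The right side of (4) is $O(K'/\tau+\tau^{-2})$.

Put $t_k=\sum_{j<k}s_j$. The first group is at $-t_k$. The second is at $p_k$, where $p_{k+1}=p_k+s_k(1-\sin p_k)$. Hence

$$
\bar x_k=-\tfrac12\sum_{j<k}s_j\sin p_j .
$$

By the law of large numbers, with high probability the $s_j$ in each third of the round sum to a value in $[1/24,1/18]$. On this event, induction gives $t_k/2\le p_k\le t_k\le1/6$. So $\sin p_j\ge1/96$ for $j\ge\tau/3$, and $1/4608\le|\bar x_k|\le1/12$ for $k\ge2\tau/3$. Thus $\mathcal G$ stays bounded away from zero, which forces $K'\ge c\theta$.

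**(b)** Let $4\mid\tau$, $M=2$ and $R=1$. Set

$$
L=48\tau,\quad \eta=\frac1{L\sqrt\tau},\quad \gamma=e^{-\sqrt\tau/20},\quad f_1=L\cos x,\quad f_2=L\cos(x+\gamma).
$$

Then $F=L\cos(\gamma/2)\cos(x+\gamma/2)$, $\Delta\le2L$, and we may take $\sigma=L\gamma/2$. Condition (3) holds for $\tau\ge576$, with $q\sim\sqrt{3\tau}$ and $\theta=2\sqrt\tau$. The right side of (4) is $L^2\cdot O(\tau^{-1/2}+K'\sqrt\tau\,\gamma^2)$.

Client 1 stays at $0$. The point $p_k=x^{(2)}_k+\gamma$ obeys $p_{k+1}=p_k+\lambda_k\sin p_k$, where $\lambda_k=u_k^2/\sqrt\tau$. With high probability, every $\lambda_k\le1$, and the $\lambda_k$ in each quarter of the round sum to at least $\sqrt\tau/5$. On this event $p_k$ is nondecreasing in $(0,\pi)$.

While $p_k\le\pi/2$, a step multiplies $p_k$ by at least $1+2\lambda_k/\pi\ge e^{\lambda_k/3}$. Since $\gamma e^{\sqrt\tau/15}\to\infty$, the point passes $\pi/2$ in the first quarter. After that, a step multiplies $\pi-p_k$ by at most $e^{-\lambda_k/3}$. Hence $p_k=\pi-o(1)$ uniformly for $k\ge\tau/2$.

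Since $|F'(\bar x_k)|=L\cos(\gamma/2)\sin(p_k/2)$, we get $\mathcal G\ge(\frac12-o(1))L^2$. This forces $K'\ge c\,e^{\sqrt\tau/10}/\sqrt\tau$, which exceeds $e^{q/20}$ for large $\tau$.

**(c)** Let $M=2$, $R=10^5$, $\eta=10^{-3}/\tau$ and $\Lambda=\sqrt\tau$. Take $F=\frac12\sin x$ and $f_\pm=F\mp\Lambda^{-1}\cos\Lambda x$. Then $F$ is $1$-smooth, $\sigma=1$, $\Delta=1/2$, and (6) holds with $L=1$. The right side of (4) is at most $0.02+0.048+o(1)$.

With high probability, $s_k(\Lambda+1)\le1$ at every step. Each local step is then a nondecreasing map that fixes the zeros of $f_\pm'$, so it cannot cross one. Every closed interval of length $2\pi/\Lambda$ contains such a zero. All iterates therefore stay within $2\pi R/\Lambda$ of $0$, and $\mathcal G\to F'(0)^2=1/4$.

**(d)** Keep $\mu>0$, and let $M=\tau=1$ and $\eta=1/R$ with $R\ge24$. Let $F(x)=x^2/2$ for $x\ge0$ and $F(x)=x^2/4$ for $x<0$. Then $L=1$, (3) holds and $\Delta=\sigma=0$, so only the remainder is left on the right side of (4).

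By Gaussian integration by parts, the mean step at $x$ is $-\eta\psi(x)$, where $\psi(x)=\mathbb EF'(x+\mu u)$. This function is $1$-Lipschitz, and $\psi(0)=\mu/\sqrt{8\pi}$. Put $S=\frac1R\sum_{r<R}\mathbb E|x_r|$. For $r<R$,

$$
\mathbb E|x_r|\ge-\mathbb Ex_r=\eta\sum_{j<r}\mathbb E\psi(x_j)\ge\frac rR\psi(0)-S .
$$

Averaging over $r$ gives $S\ge\psi(0)/8$. Since $|F'(x)|\ge|x|/2$, we conclude that $\mathcal G\ge S^2/4\ge\mu^2/(2048\pi)$. ∎

## D Multi-Perturbation Version

Suppose each local step averages $P$ independent directions. Then $zz^{\mathsf T}$ is replaced by $Z=\frac1P\sum_pz_pz_p^{\mathsf T}$, which has the same mean, and (8) persists by Jensen's inequality. By independence and Lemma 1(i),

$$
\mathbb E\|Zg\|_A^2=\tfrac1P\mathbb E\|zz^{\mathsf T}g\|_A^2+\big(1-\tfrac1P\big)\|H^{-1}g\|_A^2
\le\Big(\tfrac1P\operatorname{Tr}Q+\big(1+\tfrac1P\big)\|Q\|\Big)\|g\|^2_{H^{-1}} .
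$$

Redefine $\rho$ and $\phi$ as the last coefficient with $A=\Sigma$ and $A=I$, respectively. We still have $\Sigma\preceq\rho H$ and $\phi\le(d+2)/\beta$, so Appendix B applies unchanged. This proves the source's Theorem 2 with the same corrections.
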